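# A Short Proof of Stable Recovery from Symmetrized Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk and Jung showed that a signal $x\in\mathbb C^n$ is stably determined, up to sign, by $4n-1$ Fourier intensities of a zero-padded and symmetrized copy, and by $4n-3$ if $x_0$ is real. Apart from the normalization of the Fourier transform, their constant is controlled by the sparsity alone. This note proves the full result from the triangle inequality and an induction on the number of non-zero entries. The proof uses no compactness, Toeplitz matrices, additive combinatorics or complex analysis, and it gives an explicit lower bound for the constant.

## I. Introduction

Phase retrieval asks for a signal given only the moduli of linear measurements. Balan, Casazza and Edidin [2] proved that $4n-2$ generic measurements determine every vector in $\mathbb C^n$ up to a global phase. Walk and Jung [1] gave an explicit real-linear scheme, in which the signal is padded with zeros and made conjugate symmetric before the Fourier transform. Their main theorem [1, Thm. 2] says that $4n-3$ such intensities are stable up to sign.

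The difficulty of that theorem lies in one inequality, which [1] imports from [3], [4]. This is the *restricted norm multiplicativity property* (RNMP),
$$\|u*v\|\ge\alpha\,\|u\|\,\|v\|,$$
where $\alpha>0$ depends only on the numbers of non-zero entries of $u$ and $v$. In a fixed dimension, some $\alpha>0$ exists by compactness, because a product of non-zero polynomials is non-zero. That argument gives neither a value for $\alpha$ nor the independence of the dimension asserted in [1].

To obtain this independence, Walk and Jung [5], [6] and Walk, Jung and Pfander [7] move the supports into a bounded interval, using a theorem of Grynkiewicz on Freiman isomorphisms [8, Thm. 20.10]. They then apply compactness or eigenvalue estimates. The RNMP also follows from the bounds of Dobrowolski and Smyth [9] and of Akhtari and Vaaler [10] for the Mahler measure of a sparse polynomial. These are proved by induction on the number of terms, and they rest on Jensen's formula and Mahler's inequality for derivatives [11]. Degree-free product estimates under a different hypothesis, concentration at low degrees, go back to Beauzamy and Enflo [12]; see Araújo et al. [13] for recent sharp results.

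Here we replace these tools by one observation. If $u*v$ is small, then the first non-zero entry of $u$ or of $v$ is small, so it can be deleted at little cost. Inspecting and removing an extreme coefficient is familiar from the proofs of Gauss's lemma and the Dedekind–Mertens lemma in algebra. We have not found it used to prove the RNMP. The passage from the RNMP to phase retrieval, through a difference of squares, is that of [1].

## II. Sparse Convolutions and the RNMP

Vectors are indexed from $0$, and $\|\cdot\|$ is the Euclidean norm. Let $\Sigma^m_s$ be the set of vectors in $\mathbb C^m$ with at most $s$ non-zero entries. The linear convolution $u*v\in\mathbb C^{2m-1}$ of $u,v\in\mathbb C^m$ has the entries $(u*v)_k=\sum_{i+j=k}u_iv_j$.

**Theorem 1 (RNMP).** *Let $m,s,f\ge1$. For all $u\in\Sigma^m_s$ and $v\in\Sigma^m_f$,*
$$\|u*v\|\ \ge\ \gamma(s,f)\,\|u\|\,\|v\|,\qquad \gamma(s,f):=9^{\,1-\binom{s+f-2}{s-1}}\le 1. \tag{1}$$

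*Proof.* We use induction on $s+f$. If $s=1$ or $f=1$, the convolution only shifts and scales one factor, so $\|u*v\|=\|u\|\|v\|$.

Let $s,f\ge2$. We may assume $\|u\|=\|v\|=1$ and $\varepsilon:=\|u*v\|\le1$. Let $a,b\le1$ be the moduli of the first non-zero entries of $u$ and $v$. The product of these entries is an entry of $u*v$, so
$$ab\le\varepsilon .$$

Replacing the first non-zero entry of $u$ by zero gives $u'\in\Sigma^m_{s-1}$ with $\|u-u'\|=\|(u-u')*v\|=a$. By the induction hypothesis and the triangle inequality,
$$\gamma(s-1,f)\,(1-a)\ \le\ \|u'*v\|\ \le\ \varepsilon+a .$$
Since $\gamma\le1$, this gives $\gamma(s-1,f)\le\varepsilon+2a$. In the same way, $\gamma(s,f-1)\le\varepsilon+2b$. Multiplying and using Pascal's rule, we get
$$9\,\gamma(s,f)=\gamma(s-1,f)\,\gamma(s,f-1)\ \le\ \varepsilon(\varepsilon+2a+2b)+4ab\ \le\ 9\,\varepsilon .\qquad\blacksquare$$

Thus the best RNMP constant satisfies, in every dimension $m$,
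$$\alpha_m(s,f):=\inf\bigl\{\|u*v\| : u\in\Sigma_s^m,\ v\in\Sigma_f^m,\ \|u\|=\|v\|=1\bigr\}\ \ge\ \gamma(s,f)>0 .$$

We next state this in the Fourier domain. Put $\tilde n=2m-1$ and read indices in $\mathbb C^{\tilde n}$ modulo $\tilde n$. Let $F$ be the unitary matrix with entries $F_{kl}=\tilde n^{-1/2}e^{2\pi i kl/\tilde n}$. The circular convolution $(u\circledast v)_k=\sum_l u_lv_{k-l}$ satisfies $F(u\circledast v)=\sqrt{\tilde n}\,Fu\odot Fv$, where $\odot$ is the entrywise product.

Suppose $u,v\in\mathbb C^{\tilde n}$ vanish outside a cyclic block $\{t,\dots,t+m-1\}$. Since $0,\dots,2m-2$ are distinct modulo $\tilde n$,
$$(u\circledast v)_{2t+k}=\sum_{\substack{i+j=k\\ 0\le i,j<m}}u_{t+i}\,v_{t+j}\qquad(0\le k\le 2m-2).$$
So $u\circledast v$ is a cyclic shift of the linear convolution of the two blocks. If $u$ and $v$ have at most $s$ and $f$ non-zero entries, it follows that
$$\|Fu\odot Fv\|=\frac{\|u\circledast v\|}{\sqrt{\tilde n}}\ \ge\ \frac{\alpha_m(s,f)}{\sqrt{\tilde n}}\,\|u\|\,\|v\| . \tag{2}$$

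## III. Recovery from Symmetrized Fourier Magnitudes

Call $w\in\mathbb C^{\tilde n}$ *conjugate symmetric* if $w_{-l}=\bar w_l$ for all $l$. The substitution $l\mapsto-l$ in the Fourier sum shows that $Fw$ is then real. On $\mathbb C^n_0=\{x\in\mathbb C^n: x_0\in\mathbb R\}$, the zero-padded symmetrization of [1] is
$$\mathcal S_z(x)=(x_0,\dots,x_{n-1},\,\mathbf 0_{2n-2},\,\bar x_{n-1},\dots,\bar x_1)^T\in\mathbb C^{4n-3}.$$
This map is real-linear. Its range consists exactly of the conjugate symmetric vectors supported in the cyclic block $B=\{-(n-1),\dots,n-1\}$, which has length $2n-1$.

**Theorem 2 (Walk and Jung).** *Let $n\ge1$, $m=2n-1$ and $\tilde n=4n-3$. For all $x_1,x_2\in\mathbb C^n_0$,*
$$\bigl\|\,|F\mathcal S_z(x_1)|^2-|F\mathcal S_z(x_2)|^2\bigr\|\ \ge\ c\,\|\mathcal S_z(x_1-x_2)\|\,\|\mathcal S_z(x_1+x_2)\| \tag{3}$$
*with $c=\alpha_m(m,m)/\sqrt{\tilde n}>0$. If $\mathcal S_z(x_1-x_2)$ and $\mathcal S_z(x_1+x_2)$ have at most $s\ge1$ and $f\ge1$ non-zero entries, then (3) holds with*
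$$c=\alpha_m(s,f)/\sqrt{\tilde n}\ \ge\ \gamma(s,f)/\sqrt{\tilde n}.$$

*Proof.* Put $u=\mathcal S_z(x_1-x_2)$ and $v=\mathcal S_z(x_1+x_2)$. The vectors $F\mathcal S_z(x_1)$ and $F\mathcal S_z(x_2)$ are real, so the difference of their squares factors as
$$|F\mathcal S_z(x_1)|^2-|F\mathcal S_z(x_2)|^2=Fu\odot Fv. \tag{4}$$
Both $u$ and $v$ are supported in $B$, so (2) applies. The choice $s=f=m$ is always admissible. $\blacksquare$

Since $\|\mathcal S_z(x)\|\ge\|x\|$, the right side of (3) is at least $c\,\|x_1-x_2\|\,\|x_1+x_2\|$. For $k$-sparse $x_1$ and $x_2$ one can take $s=f=4k$. The dimension then enters the bound only through the normalizing factor $\tilde n^{-1/2}$.

As in [1], two more measurements remove the condition on $x_0$. For $x\in\mathbb C^n$ let
$$\mathcal S_z'(x)=(\mathbf 0_n,\,x_0,\dots,x_{n-1},\,\bar x_{n-1},\dots,\bar x_0,\,\mathbf 0_{n-1})^T\in\mathbb C^{4n-1}.$$

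**Corollary 1.** *Let $n\ge1$, $m=2n$ and $\tilde n=4n-1$. For all $x_1,x_2\in\mathbb C^n$,*
$$\bigl\|\,|F\mathcal S_z'(x_1)|^2-|F\mathcal S_z'(x_2)|^2\bigr\|\ \ge\ 2c\,\|x_1-x_2\|\,\|x_1+x_2\|$$
*with $c=\alpha_m(m,m)/\sqrt{\tilde n}>0$.*

*Proof.* The entries $x_j$ and $\bar x_j$ occupy the positions $n+j$ and $3n-1-j\equiv-(n+j)$. Hence $\mathcal S_z'(x)$ is conjugate symmetric and supported in a block of length $m$. Apply (4) with $\mathcal S'_z$ in place of $\mathcal S_z$, then (2), and use $\|\mathcal S_z'(x)\|=\sqrt2\,\|x\|$. $\blacksquare$

This completes the proof of the results of [1]. The following remarks concern the constant and are not needed above.

*Remark 1 (the constant is optimal).* No constant larger than $\alpha_m(m,m)/\sqrt{\tilde n}$ works in (3) for all $x_1,x_2$. In particular, Theorem 2 holds with the constant written $\alpha_{\tilde n}/\sqrt{\tilde n}$ in [1].

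To see this, suppose (3) always holds with some $c>0$. By (4), $\|Fu\odot Fv\|\ge c\|u\|\|v\|$ for all conjugate symmetric $u,v$ supported in $B$. An arbitrary $u$ supported in $B$ splits as $u^{(1)}+iu^{(2)}$ with both parts of this kind, namely
$$u^{(1)}_l=\frac{u_l+\bar u_{-l}}{2},\qquad u^{(2)}_l=\frac{u_l-\bar u_{-l}}{2i}.$$
Their transforms are real, so $|Fu|^2=|Fu^{(1)}|^2+|Fu^{(2)}|^2$. Splitting $v$ in the same way gives
$$\|Fu\odot Fv\|^2=\sum_{j,k=1}^2\|Fu^{(j)}\odot Fv^{(k)}\|^2\ \ge\ c^2\,\|u\|^2\|v\|^2 .$$
By the equality in (2), $c\sqrt{\tilde n}\le\alpha_m(m,m)$.

*Remark 2 (numerical size).* No numerical value of the constant is claimed in [1]. The lower bound $\gamma(s,s)$ is doubly exponentially small, and the longer methods give better estimates. The bound in [7, Cor. 1] has the form $2^{-O(s^3\log s)}$ for $s=f$.

The Mahler measure $M(P)$, which is the geometric mean of $|P|$ on the unit circle, gives more. By [10, Thm. 1.1], the non-zero coefficients $c_0,\dots,c_{s-1}$ of a polynomial with $s$ terms, listed by increasing degree, satisfy $|c_j|\le\binom{s-1}{j}M(P)$. For the polynomials $U,V$ with non-zero coefficient vectors $u\in\Sigma_s^m$ and $v\in\Sigma_f^m$, this yields
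$$\|u*v\|\ge M(UV)=M(U)M(V)\ge2^{\,2-s-f}\|u\|\|v\|.$$
Either estimate can be inserted in Theorem 2.

## IV. Conclusion

Stable recovery from $4n-3$ or $4n-1$ symmetrized Fourier intensities, including the dependence of the constant on the sparsity, follows from two facts. A conjugate symmetric vector has a real Fourier transform, and the first non-zero entry of a convolution cannot cancel. The induction in Theorem 1 makes the second fact quantitative. It uses only the order of the support points and never the distances between them, which is why the supports do not have to be compressed.

## References

[1] P. Walk and P. Jung, "Stable recovery from the magnitude of symmetrized Fourier measurements," arXiv:1310.5895, 2013.

[2] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, pp. 345–356, 2006.

[3] P. Walk and P. Jung, "On a reverse $\ell_2$-inequality for sparse circular convolutions," in *Proc. ICASSP*, 2013, pp. 4638–4642.

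[4] P. Walk, "Analysis of convolutions with finite support," Ph.D. dissertation, TU München, 2013.

[5] P. Walk and P. Jung, "A stability result for sparse convolutions," arXiv:1312.2222, 2013.

[6] P. Jung and P. Walk, "Sparse model uncertainties in compressed sensing with application to convolutions and sporadic communication," arXiv:1404.0218, 2014.

[7] P. Walk, P. Jung and G. E. Pfander, "On the stability of sparse convolutions," arXiv:1409.6874, 2014.

[8] D. J. Grynkiewicz, *Structural Additive Theory*. Springer, 2013.

[9] E. Dobrowolski and C. Smyth, "Mahler measures of polynomials that are sums of a bounded number of monomials," *Int. J. Number Theory*, vol. 13, pp. 1603–1610, 2017.

[10] S. Akhtari and J. D. Vaaler, "Lower bounds for Mahler measure that depend on the number of monomials," arXiv:1810.12413, 2018.

[11] K. Mahler, "On the zeros of the derivative of a polynomial," *Proc. Roy. Soc. London Ser. A*, vol. 264, pp. 145–154, 1961.

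[12] B. Beauzamy and P. Enflo, "Estimations de produits de polynômes," *J. Number Theory*, vol. 21, 1985.

[13] G. Araújo, A. Barbosa, D. M. Pellegrino and E. V. Teixeira, "Polynomial concentration, product coefficients, and Mahler measure," arXiv:2612.23483, 2026.
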